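# Sherali-Adams Approximately Simulates All Constant-Degree Rerootings of Bounded-Order Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerooting changes the variables of a binary graphical model while preserving its scores, in the hope that a relaxation will be more accurate afterwards. We ask how much can be gained in this way when the new variables may be any number of polynomials of degree at most $d$ over $\mathbb F_2$ in the old ones, chosen with full knowledge of the model. Fix $d$, the order of the potentials and $\varepsilon>0$. We prove that level $r$ of the Sherali-Adams hierarchy, after any such change, is matched by level $O(r^{d+1}\log^{d-1}(2r))$ on the original model, up to $\varepsilon$ times the total weight of the potentials. For linear changes, level $O(r)$ suffices, and we prove a semidefinite analogue. The error term cannot be removed. As a consequence, no constant-degree change of variables lets level $n^{o(1)}$ beat the ratio $1/2$ for MAXCUT by a constant in the worst case. Such relaxations depend on the instance, so extension complexity lower bounds do not cover them.

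## 1 Introduction

Finding a highest scoring configuration of a discrete graphical model (MAP inference) is intractable in general. A standard approach is to optimize over a Sherali-Adams relaxation $\mathbb L_r$ [17], which requires consistency only on clusters of $r$ variables. Its accuracy depends on the variables in which the model is written.

Weller [19] exploited this dependence by *rerooting* pairwise models, and Rowland and Weller [15] extended the method to potentials of every order. They showed that $\mathbb L_r$ is sensitive to the choice of root for every $r\ge2$ except $r=3$, and concluded that rerooting may help at those levels. This raises the question of how much a change of variables can help.

The rerootings of [15] are $n+1$ particular linear maps over $\mathbb F_2$. Their analysis uses *even potentials*, which are parities, and every invertible linear map sends parities to parities. One may therefore choose among $2^{\Theta(n^2)}$ linear rerootings. One may also keep redundant variables, or use products as well as sums. These operations have real power: with redundant parities, clusters of size two detect any inconsistent system of linear equations, which can otherwise take level $\Omega(n)$.

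We show that for models of bounded order, once a small additive error is allowed, all these operations together save at most a polynomial in the level. Our contributions are as follows.

- In §3, we define rerootings of degree $d$, and a relaxation $\mathbb U_{r,d}$ which is at least as tight as level $r$ after any of them. It is invariant under all invertible linear rerootings, for every $r$.
- In §4, we study how a function of a few low-degree polynomials expands in even potentials. Up to a tiny total weight, its low-order part involves only a few variables.
- In §5, we give our main result, Theorem 9. For constant $d$, every point of $\mathbb L_K$ with $K=\mathrm{poly}(r)$ is close, on marginals of bounded order, to a point of $\mathbb U_{r,d}$. The bound on $K$ does not depend on the number of variables. We also treat certificates which combine clamping with rerooting.
- In §6, we determine the overhead for linear rerootings up to a factor $O(\log(1/\varepsilon))$, and extend the linear case to semidefinite relaxations.
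- In §7, we deduce unconditional lower bounds on level and certificate size for approximate MAP inference.

### 1.1 Background and relation to earlier work

Chan et al. [4] and Kothari et al. [13] showed that small linear programs approximate constraint satisfaction problems no better than Sherali-Adams. In their setting the feasible region is fixed before the instance is seen, whereas a rerooting is chosen afterwards. Imposing the constraints of all rerootings gives a fixed region, but it has more than $2^n$ constraints, a size at which their theorems say nothing. Our comparison also holds for each model separately.

Linear changes of variables appear as gauge transformations of spin models in [3], and as redundant parity checks in LP decoding [9]. The closest precedent for our linear case is due to Bazzi and Audah [2], who showed under conditions on the code that redundant checks do not improve LP decoding thresholds. Sokolov [18] proved size lower bounds for sum-of-squares refutations whose monomials are parities, which is the closest precedent for Theorem 14. We know of no earlier comparison of this kind for nonlinear changes of variables.

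The proof borrows several ideas. Noise is used to suppress high-order terms, as in pseudorandomness [11]. Slightly negative probabilities are repaired by mixing with the uniform distribution, as in [14]. A Taylor series is truncated after an analytic substitution, as in Barvinok's interpolation method [1].

The main difficulty is that a point of $\mathbb L_K$ need not be a distribution. A function which is uniformly small may still have a large pseudo-expectation. We must therefore control the *sum* of the absolute values of its coefficients, independently of $n$. The key step is Lemma 7.

## 2 Graphical models and relaxations

A *model* $M$ has binary variables indexed by $V=\{1,\dots,n\}$, hyperedges $\mathcal E\in E$, and real-valued potentials $\theta_{\mathcal E}$. Its score and *total weight* are

$$\mathrm{score}(x)=\sum_{\mathcal E\in E}\theta_{\mathcal E}(x_{\mathcal E}),\qquad W=\sum_{\mathcal E\in E}\big(\max\theta_{\mathcal E}-\min\theta_{\mathcal E}\big).$$

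The model has *order* $k$ if every hyperedge has at most $k$ elements.

We identify both configurations and subsets of $V$ with vectors in $\mathbb F_2^n$, so $S+T$ is the symmetric difference. The character $\chi_S(x)=(-1)^{S\cdot x}$ is, up to scale and an additive constant, the even potential on $S$ from [15]. Every function has an expansion $g=\sum_S\hat g(S)\chi_S$, with $\hat g(S)=\mathbb E[g\chi_S]$. Here $\mathbb E$ without a subscript is the uniform average. We write $g^{\le K}$ for the terms with $|S|\le K$, and $\log$ for $\log_2$.

**Definition 1 (Pseudo-expectations).** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the real functions on $\mathbb F_2^n$ with $\tilde{\mathbb E}1=1$. It belongs to $\mathbb L_K$ if $\tilde{\mathbb E}g\ge0$ for every nonnegative $g$ depending on at most $K$ variables. For $K\ge k$, let
$$\mathrm{SA}_K(M)=\max_{\tilde{\mathbb E}\in\mathbb L_K}\tilde{\mathbb E}[\mathrm{score}].$$

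This is the usual Sherali-Adams value. Locally consistent distributions on clusters of size $K$ determine $\tilde{\mathbb E}\chi_S$ for $|S|\le K$, and the other values may be set to zero. Conversely, $\tilde{\mathbb E}$ induces such distributions. Since $1\pm\chi_S\ge0$, we have

$$|\tilde{\mathbb E}\chi_S|\le1\qquad\text{for }\tilde{\mathbb E}\in\mathbb L_K,\ |S|\le K.\tag{1}$$

## 3 Rerooting by polynomial maps

**Definition 2 (Rerooting of degree $d$).** A *rerooting of degree $d$* is a list $P=(P_1,\dots,P_N)$ of polynomials of degree at most $d$ in $\mathbb F_2[x_1,\dots,x_n]$. A corresponding *rerooted model* is a model on binary variables $y_1,\dots,y_N$ whose score at $y=P(x)$ equals $\mathrm{score}(x)$ for all $x$. The rerooting is *linear* if $d=1$.

There is no restriction on $N$, on the number of variables in each $P_j$, or on the time needed to find $P$. The definition includes the following.

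- The model $M_i$ of [15] is given by $y_0=x_i$ and $y_j=x_j+x_i$ for $j\ne i$.
- To obtain the uprooted model, add a variable $x_0$ which appears in no potential, then put $y_0=x_0$ and $y_j=x_j+x_0$. Adding such variables does not change $\mathrm{SA}_K$, since they may be taken independent and uniform.
- Auxiliary variables $y=x_ix_j$, used to lower the order of potentials, have degree 2.
- Arbitrary linear maps interleaved with $t$ layers of Toffoli gates have degree at most $2^t$.

We treat all rerootings at once by imposing all their constraints.

**Definition 3 (Universal relaxation).** An *$(r,d)$-cell* is the solution set in $\mathbb F_2^n$ of at most $r$ equations of degree at most $d$. Let $\mathbb U_{r,d}$ be the set of pseudo-expectations with $\tilde{\mathbb E}\mathbf 1_Z\ge0$ for every $(r,d)$-cell $Z$, and let
$$\mathrm{UR}_{r,d}(M)=\max_{\tilde{\mathbb E}\in\mathbb U_{r,d}}\tilde{\mathbb E}[\mathrm{score}].$$

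**Proposition 4 (Basic properties).** Let $r,d\ge1$.

(i) $\mathbb U_{r,d}$ is invariant under every invertible affine map of $\mathbb F_2^n$.

(ii) For every rerooted model of degree $d$ and order $r$, the level-$r$ Sherali-Adams value is at least $\mathrm{UR}_{r,d}(M)$. This remains true if the relaxation forbids all cluster configurations that $P$ never attains.

(iii) $\mathbb U_{r,d}\subseteq\mathbb L_{rd}$.

The proof is in the Appendix §9.1. Part (i) gives, at every level, an invariance like the one that [15] found for Sherali-Adams only at level 3.

## 4 Expanding polynomials in even potentials

A *phase of degree $d$* is a function $(-1)^Q$ with $\deg Q\le d$. The indicator of an $(r,d)$-cell is an average of such phases:

$$\mathbf 1[Q_1=\dots=Q_r=0]=2^{-r}\sum_{c\in\mathbb F_2^r}(-1)^{c_1Q_1+\dots+c_rQ_r}.\tag{2}$$

For $z\in\mathbb C$, define $T_zg=\sum_Sz^{|S|}\hat g(S)\chi_S$. For $0\le\eta\le1$, the value $T_{1-\eta}g(x)$ is the mean of $g$ after each coordinate of $x$ is independently resampled with probability $\eta$. In particular, $T_{1-\eta}$ preserves nonnegativity. The results of this section are proved in the Appendix §9.2.

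### 4.1 A low-order substitute for noise

**Lemma 5 (Growth of coefficients).** *If $g$ is a phase of degree $d$, then $\sum_{|S|=j}|\hat g(S)|\le6^{dj}$ for all $j\ge0$.*

Chattopadhyay et al. [7] proved the bound $(8^dj)^j$; see [8] for recent related estimates. We need exponential growth in $j$, so we include a proof, which follows the squaring argument of [7] with an added entropy estimate. We use the lemma only as a tool, to bound $T_zg$ for complex $z$ near $[0,1)$.

**Proposition 6 (Low-order substitute).** Let $d\ge1$ and $\eta,\delta\in(0,1)$. Put
$$\kappa=\eta^{6^{d+1}},\qquad D=\Big\lceil\kappa^{-1}\ln\frac{2}{\kappa\delta}\Big\rceil.$$
There are $\lambda_0=1$ and $\lambda_1,\dots,\lambda_D\in[0,1]$ such that the operator $\Lambda g=\sum_{|S|\le D}\lambda_{|S|}\hat g(S)\chi_S$ satisfies
$$\|\Lambda g-T_{1-\eta}g\|_\infty\le\delta$$
for every phase $g$ of degree $d$, in any number of variables.

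### 4.2 The low-order part involves few variables

For a general bounded function, the sets with $|\hat g(S)|\ge2^{-t}$ can span a space of dimension exponential in $t$; compare Chang's lemma [5]. For functions of low-degree polynomials, the dimension is polynomial in $t$.

**Lemma 7 (Dimension of the large coefficients).** *Let $g=\psi(Q_1,\dots,Q_r)$, where $\psi:\mathbb F_2^r\to[-1,1]$, each $Q_i$ has degree at most $d$, and $r,d\ge1$. For every integer $t\ge1$,*
$$\dim\,\mathrm{span}\{S:|\hat g(S)|\ge2^{-t}\}\le10^d\,r\,t^{d-1}.$$

The exponent $d-1$ is optimal. For $d\ge2$, take $Q=\sum_I x_I\prod_{i\in I}z_i$, with a separate variable $x_I$ for each $(d-1)$-subset $I$ of $\{1,\dots,t\}$. Each singleton $\{x_I\}$ has coefficient $2^{-t}$ in $(-1)^Q$. The lemma is in the spirit of theorems relating bias to rank [12], but its proof is a direct counting argument.

**Proposition 8 (Concentration on few variables).** Let $g$ be as in Lemma 7, let $D\ge1$ be an integer, and let $0<\delta\le1/2$. There is $J\subseteq V$ such that
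$$\sum_{|S|\le D,\ S\not\subseteq J}|\hat g(S)|\le\delta,\qquad |J|\le C_d\,rD\,\big(D\log(2rD)+\log(1/\delta)\big)^{d-1},$$
where $C_d$ depends only on $d$.

## 5 Sherali-Adams relaxations and rerooting

### 5.1 One pseudo-expectation for all rerootings

Call $\tilde{\mathbb E}$ and $\tilde{\mathbb E}'$ *$(k,\varepsilon)$-close* if $|\tilde{\mathbb E}\theta-\tilde{\mathbb E}'\theta|\le\varepsilon$ for every $[0,1]$-valued $\theta$ depending on at most $k$ variables. Their scores on any model of order $k$ then differ by at most $\varepsilon W$.

**Theorem 9 (Main theorem).** *Fix $d,k\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(d,k,\varepsilon)$ such that the following holds for all $n,r\ge1$ and all integers*
$$K\ge C\,r^{d+1}\log^{d-1}(2r).$$
*Every $\tilde{\mathbb E}\in\mathbb L_K$ is $(k,\varepsilon)$-close to some $\tilde{\mathbb E}'\in\mathbb U_{r,d}$. Hence every model $M$ of order $k$ satisfies*
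$$\mathrm{SA}_K(M)\le\mathrm{UR}_{r,d}(M)+\varepsilon W.$$

By Proposition 4(ii), any upper bound obtained at level $r$ after a rerooting of degree $d$ is also obtained, up to $\varepsilon W$, at level $K$ with no rerooting. By Proposition 4(iii), the two hierarchies interleave: when $rd\ge k$,
$$\mathrm{SA}_K(M)-\varepsilon W\ \le\ \mathrm{UR}_{r,d}(M)\ \le\ \mathrm{SA}_{rd}(M).$$

The proof is in the Appendix §9.3. It uses the explicit functional

$$\tilde{\mathbb E}'g=(1-\eta)\,\tilde{\mathbb E}[\Lambda g]+\eta\,\mathbb Eg.\tag{3}$$

If $g$ is the indicator of a cell, Proposition 6 makes $\Lambda g$ almost nonnegative. Proposition 8 shows that this can be checked on a single cluster. The uniform term absorbs the remaining error.

### 5.2 Combining clamping and rerooting

Rowland and Weller [15] suggest alternating clamping with rerooting. A long sequence of clampings imposes many equations, so we also measure certificates by their size, with no bound on their level.

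**Definition 10 (Certificates).** A *certificate of degree $d$ and size $s$* for the bound $c$ is an identity
$$c-\mathrm{score}=\sum_{i=1}^s a_i\mathbf 1_{Z_i}\quad\text{on }\mathbb F_2^n,$$
where $a_i\ge0$ and each $Z_i$ is the solution set of any number of equations of degree at most $d$.

Consider a branch-and-bound tree which clamps a polynomial of degree at most $d$ at each node. Suppose that at each leaf, some Sherali-Adams relaxation proves the bound $c$, after a rerooting of degree $d$ in the original variables chosen for that leaf. On the configurations reaching the leaf, LP duality expresses $c-\mathrm{score}$ as a nonnegative combination of $1$ and the indicators of cluster configurations. Multiply by the indicator of the leaf, and sum over leaves. The result is a certificate whose size is at most the number of leaves plus the total number of LP variables.

**Theorem 11 (Size versus level).** *Let $M$ have order $k$, and suppose the bound $c$ has a certificate of degree $d$ and size $s\ge1$. Given $\varepsilon\in(0,1)$, put $r=\lceil\log(1+2s/\varepsilon)\rceil$. If $K\ge k$ satisfies the conclusion of Theorem 9 for $r,d,k$ and $\varepsilon/2$, then*
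$$\mathrm{SA}_K(M)\le c+\varepsilon W.$$
*In particular, for fixed $d,k,\varepsilon$, a level polylogarithmic in $s$ suffices.*

## 6 Linear rerootings

For $d=1$, a simpler argument gives a stronger bound. The proofs for this section are in the Appendix §9.4.

**Theorem 12 (Linear overhead).** *For $d=1$, the conclusion of Theorem 9 holds whenever*
$$K\ge\frac{3r+2\ln(1/\eta)}{\eta},\qquad\text{where }\eta=\frac{\varepsilon}{k+1}.$$

In the other direction, rerooting gives a real gain on parity models.

**Proposition 13 (What linear rerooting gains).** Let the score of $M$ count the satisfied equations among $m$ affine equations over $\mathbb F_2$. Suppose every configuration violates at least $t\ge1$ of them. Then $\mathrm{UR}_{2,1}(M)\le m-1$, and
$$\mathrm{UR}_{r,1}(M)\le m-t\qquad\text{for }r=\lfloor t\log(em/t)\rfloor+2.$$

By Theorem 15(ii) below, there are such models of order 3 with $W=m=\Theta(n)$, in which every configuration violates at least $m/4$ equations, yet $\mathrm{SA}_K=m$ for some $K=\Omega(n)$. Thus Theorems 9 and 12 have no analogue with $\varepsilon=0$, even for $r=2$.

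Now fix $\varepsilon\le1/10$, take $t=\lceil2\varepsilon m\rceil$, and let $n$ grow. Proposition 13 shows that $K=\Omega\big(r/(\varepsilon\log(1/\varepsilon))\big)$ is necessary. For $k=3$ and large $r$, Theorem 12 is therefore optimal up to a factor $O(\log(1/\varepsilon))$.

The linear argument also applies to semidefinite relaxations. Let $\mathbb S_K$ be the set of pseudo-expectations with $\tilde{\mathbb E}[h^2]\ge0$ whenever $h=h^{\le K}$. This is level $K$ of the Lasserre hierarchy. Taking square roots of nonnegative functions shows that $\mathbb S_K\subseteq\mathbb L_K$.

**Theorem 14 (Semidefinite relaxations).** *Let $\mathcal A$ be any family of $s\ge1$ subsets of $V$. Let $\varepsilon\in(0,1)$, $\eta=\varepsilon/(k+1)$ and $K\ge\max\{k,\ \eta^{-1}\ln(s^3/\eta)\}$. Then every $\tilde{\mathbb E}\in\mathbb S_K$ is $(k,\varepsilon)$-close to a pseudo-expectation $\tilde{\mathbb E}'$ with $\tilde{\mathbb E}'[h^2]\ge0$ for all $h\in\mathrm{span}\{\chi_S:S\in\mathcal A\}$.*

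Lasserre level $r$ after a linear rerooting with $N$ variables uses at most $(N+1)^r$ characters. For fixed $k$ and $\varepsilon$, it is therefore matched up to $\varepsilon W$ by Lasserre level $O(r\log(N+1))$ on the original model.

## 7 Lower bounds for MAP inference

We apply our results to two known families of models. A MAXCUT model has score $\sum_{ij\in E}\mathbf 1[x_i\ne x_j]$. The score of a 3XOR model counts satisfied equations of the form $x_i+x_j+x_l=b$, so its potentials are even 3-potentials up to constants.

**Theorem 15 (Known gaps).** *For every $\varepsilon>0$ there is $\gamma>0$ such that:*

*(i) (Charikar et al. [6]) For infinitely many $n$, some MAXCUT model on $n$ variables has maximum score at most $(1/2+\varepsilon)W$, while $\mathrm{SA}_{\lfloor n^\gamma\rfloor}\ge(1-\varepsilon)W$.*

*(ii) (Grigoriev [10], Schoenebeck [16]) For all large $n$, some 3XOR model with $\Theta(n)$ equations has maximum score at most $(1/2+\varepsilon)W$, while some $\tilde{\mathbb E}\in\mathbb S_{\lfloor\gamma n\rfloor}$ has $\tilde{\mathbb E}[\mathrm{score}]=W$.*

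**Corollary 16.** *Fix $d\ge1$ and $0<\varepsilon<1/4$. There is $\gamma>0$ such that, for each applicable row of the table and infinitely many $n$, some model of that type has all the following properties:*

- *Its maximum score is at most $(1/2+\varepsilon)W$.*
- *After any rerooting of degree $d$, every Sherali-Adams relaxation of level at most $R(n)$ has value at least $(1-\varepsilon)W$.*
- *Every certificate of degree $d$ for a bound below $(1-\varepsilon)W$ has size at least $2^{R(n)}$.*

| Models | Degree | $R(n)$ |
|---|---|---|
| MAXCUT | any fixed $d$ | $n^\gamma$ |
| 3XOR | any fixed $d$ | $\gamma\,n^{1/(d+1)}/\log n$ |
| 3XOR | $d=1$ | $\gamma n$ |

*For the 3XOR models, if $c-\mathrm{score}=\sum_jh_j^2$ with $c<(1-\varepsilon)W$, then the $h_j$ together use at least $2^{\gamma n}$ characters.*

*Proof.* Take the models of Theorem 15 with error $\varepsilon/2$. Apply Theorem 9 (Theorem 12 for the last row) and Theorems 11 and 14, each with error $\varepsilon/2$. If $\gamma$ is small enough and $n$ is large, the level $K$ required by these theorems is at most the level supplied by Theorem 15. For the last assertion, note that Theorem 14 gives $c\ge\tilde{\mathbb E}'[\mathrm{score}]$. ∎

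## 8 Conclusion

A change of variables can reduce the level needed to prove an exact bound from $\Omega(n)$ to two. Once an error $\varepsilon W$ is allowed, and the potentials have bounded order, the possible savings are much smaller. Linear rerootings save at most a constant factor in the level, and rerootings of any fixed degree save at most a polynomial. One pseudo-expectation survives all rerootings of that degree simultaneously.

Our guarantee is additive, and so gives no information about hard constraints in the original model. The degree bound applies to the new variables as functions of the old ones, and our constants grow quickly with $d$. We have not proved a semidefinite analogue for $d\ge2$. We also do not know whether level $O(r)$ suffices in Theorem 9 for every fixed $d$.

# APPENDIX

## 9 Proofs

### 9.1 Proofs for §3: Rerooting by polynomial maps

*Proof of Proposition 4.* (i) An invertible affine substitution preserves degrees, so it permutes the $(r,d)$-cells.

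(ii) Let $\tilde{\mathbb E}\in\mathbb U_{r,d}$. For a set $U$ of at most $r$ new variables, define $\mu_U(y_U)=\tilde{\mathbb E}\,\mathbf 1[P_U(x)=y_U]$. These numbers are nonnegative. By linearity they are normalized and locally consistent, vanish on unattainable configurations, and give the rerooted model the score $\tilde{\mathbb E}[\mathrm{score}]$.

(iii) Prescribing the values of at most $d$ variables takes one equation of degree at most $d$. Prescribing at most $rd$ variables therefore defines an $(r,d)$-cell. A nonnegative function of at most $rd$ variables is a nonnegative combination of indicators of such cells. ∎

### 9.2 Proofs for §4: Expanding polynomials in even potentials

*Proof of Lemma 5.* We use induction on $d$. The claim is clear if $d=0$ or $j=0$. Otherwise let $L=\sum_{|S|=j}|\hat g(S)|$, which we may assume is positive.

Draw independent sets $S,T$ of size $j$, each with probabilities $|\hat g(\cdot)|/L$. Put $p_i=\Pr[i\in S]$, so that $\sum_ip_i=j$. The event $i\in S\cap T$ has probability $p_i^2$. Its indicator has entropy, in nats, at most
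$$p_i^2\ln(e/p_i^2)\le2p_i\cdot p_i\ln(e/p_i)\le2p_i.$$
Hence $S\cap T$ has entropy at most $2j$, and takes some value $U$ with probability at least $e^{-2j}$. That is,

$$e^{-2j}L^2\le\sum_{|S|=|T|=j,\ S\cap T=U}|\hat g(S)\hat g(T)|.\tag{4}$$

For $z\in\mathbb F_2^n$, the function $g_z(x)=g(x)g(x+z)$ is a phase of degree $d-1$. Moreover,
$$\hat g(S)\hat g(T)=\mathbb E_{x,z}\big[g(x)\chi_S(x)\,g(x+z)\chi_T(x+z)\big]=\mathbb E_z\big[\chi_T(z)\,\widehat{g_z}(S+T)\big].$$
In (4), all sets $S+T$ have the same size $\ell=2(j-|U|)\le2j$, and each arises from at most $2^\ell$ pairs. By induction, the right side of (4) is at most $2^\ell6^{(d-1)\ell}\le(2\cdot6^{d-1})^{2j}$. Therefore $L\le(2e\cdot6^{d-1})^j\le6^{dj}$. ∎

*Proof of Proposition 6.* Fix a phase $g$ of degree $d$ and a configuration $x$. Put $\alpha=6^{-(d+1)}$.

**Step 1: complex noise.** We show that

$$|T_{p+(1-p)\zeta}\,g(x)|\le2\qquad\text{for }p\in[0,1],\ |\zeta|\le3\alpha.\tag{5}$$

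Let $F\subseteq V$ contain each coordinate independently with probability $p$. Define $g^F(y)=g(x_F,y_{V\setminus F})$, which is again a phase of degree $d$. We have
$$T_{p+(1-p)\zeta}\,g(x)=\mathbb E_F\big[T_\zeta g^F(x)\big].$$
Indeed, both sides are linear in $g$, and for $g=\chi_S$ the right side is $\chi_S(x)\,\mathbb E_F\,\zeta^{|S\setminus F|}$, which equals the left side. Lemma 5 gives $|T_\zeta g^F(x)|\le\sum_{j\ge0}(3\alpha\,6^d)^j=2$. This proves (5).

**Step 2: an analytic substitution.** On the disc $|u|<1$, define $\varphi(u)=1-(1-u)^\alpha$ using the principal branch. Then $\varphi(0)=0$ and $\varphi(1-\kappa)=1-\eta$. Since $0<\alpha<1$, all Taylor coefficients of $\varphi$ are nonnegative.

Given $u$, set
$$p=1-\min\{1,|1-u|^\alpha\},\qquad \xi=\alpha\max\{0,\ln|1-u|\}+i\alpha\arg(1-u),\qquad\zeta=1-e^\xi.$$
Then $(1-u)^\alpha=(1-p)e^\xi$, so $\varphi(u)=p+(1-p)\zeta$. As $|1-u|<2$ and $|\arg(1-u)|<\pi/2$, we have $|\xi|\le2\alpha$. Hence $|\zeta|\le e^{2\alpha}-1\le3\alpha$.

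By (5), the analytic function $f(u)=T_{\varphi(u)}g(x)$ is bounded by 2 on the disc. Cauchy's estimate bounds each of its Taylor coefficients by 2.

**Step 3: truncation.** Evaluate the Taylor polynomial of $f$ of degree $D$ at $1-\kappa$. The result differs from $f(1-\kappa)=T_{1-\eta}g(x)$ by at most
$$2\sum_{m>D}(1-\kappa)^m\le\frac2\kappa e^{-\kappa D}\le\delta.$$

Let $\lambda_j$ be the value at $1-\kappa$ of the degree-$D$ Taylor polynomial of $\varphi^j$. This number does not depend on $g$, $x$ or $n$. Since $f=\sum_S\varphi^{|S|}\hat g(S)\chi_S(x)$, the truncated value of $f$ is $\sum_S\lambda_{|S|}\hat g(S)\chi_S(x)$.

Finally, $\lambda_0=1$, and $\lambda_j=0$ for $j>D$ because $\varphi(0)=0$. Nonnegativity of the coefficients gives $0\le\lambda_j\le(1-\eta)^j$. ∎

*Proof of Lemma 7.* Let $S_1,\dots,S_m$ be linearly independent, with $|\hat g(S_i)|\ge2^{-t}$. Put $q=4t+4$. Choose $A\in\mathbb F_2^{n\times q}$ and $b\in\mathbb F_2^n$ uniformly and independently, and define
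$$G(v)=g(Av+b)\quad(v\in\mathbb F_2^q),\qquad a_i=A^{\mathsf T}S_i.$$
By linear independence, $a_1,\dots,a_m$ are independent and uniform in $\mathbb F_2^q$.

For any $H:\mathbb F_2^q\to[-1,1]$, let $\mathcal B(H)=\{a:|\hat H(a)|\ge2^{-t-1}\}$. Parseval's identity gives $|\mathcal B(H)|\le2^{2t+2}$, so $\mathcal B(H)$ has density at most $2^{-2t-2}$ in $\mathbb F_2^q$. We bound, from both sides, the probability that $a_i\in\mathcal B(G)$ for at least $m/2$ indices $i$.

**Lower bound.** We have
$$\chi_{S_i}(b)\,\hat G(a_i)=2^{-q}\sum_v(g\chi_{S_i})(Av+b).$$
The points $Av+b$ are uniform and pairwise independent. The right side therefore has mean $\hat g(S_i)$ and variance at most $2^{-q}$. By Chebyshev's inequality,
$$\Pr[a_i\notin\mathcal B(G)]\le2^{2t+2-q}\le1/4.$$
Markov's inequality, applied to the number of such indices, shows that our event has probability at least $1/2$.

**Upper bound.** For every choice of $A$ and $b$, the function $G$ lies in the fixed family
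$$\mathcal G=\{\psi(Q_1',\dots,Q_r'):\ Q_j'\text{ has degree at most }d\text{ on }\mathbb F_2^q\}.$$
There are at most $(q+1)^d$ monomials, so $|\mathcal G|\le2^{r(q+1)^d}$. For a fixed $H\in\mathcal G$, the probability that at least $m/2$ of the $a_i$ lie in $\mathcal B(H)$ is at most
$$2^m\big(2^{-2t-2}\big)^{m/2}=2^{-tm}.$$

A union bound over $\mathcal G$ now gives $1/2\le2^{r(q+1)^d-tm}$. Thus $tm\le r(4t+5)^d+1\le r(10t)^d$, as required. ∎

*Proof of Proposition 8.* For $t\ge1$, let $\mathcal F_t$ be the family of sets $S$ with $|S|\le D$ and $|\hat g(S)|\ge2^{-t}$, and let $J_t$ be its union. Choose a maximal linearly independent subfamily. Every member of $\mathcal F_t$ is a sum of chosen sets, and so lies in their union. By Lemma 7,
$$|J_t|\le n_t:=10^d\,rD\,t^{d-1},\qquad\text{hence}\qquad|\mathcal F_t|\le(2n_t)^D.$$

Put $t_0=\lceil C_d'(D\log(2rD)+\log(1/\delta))\rceil$. For a sufficiently large constant $C_d'$, we have $5\cdot2^{-t_0/2}\le\delta$, and $(2n_t)^D\le2^{t/2}$ for all $t\ge t_0$. To check the second claim, write $t=Dy$. The claim becomes
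$$\log(2\cdot10^d\,rD^d)+(d-1)\log y\le y/2,$$
which holds for all $y\ge C_d'\log(2rD)$.

Take $J=J_{t_0}$, which has the required size. Suppose $|S|\le D$, $S\not\subseteq J$ and $\hat g(S)\ne0$. Then $2^{-t}\le|\hat g(S)|<2^{1-t}$ for some $t>t_0$, and $S\in\mathcal F_t$. The total weight of these sets is at most
$$\sum_{t>t_0}2^{1-t}|\mathcal F_t|\le\sum_{t>t_0}2^{1-t/2}\le5\cdot2^{-t_0/2}\le\delta.\qquad∎$$

### 9.3 Proofs for §5: Sherali-Adams relaxations and rerooting

*Proof of Theorem 9.* Set
$$\eta=\frac{\varepsilon}{k+2},\qquad\delta=\frac{\eta}{3}\,2^{-rd-k}.$$
Take $D$ and $\Lambda$ from Proposition 6. With implied constants depending only on $d,k,\varepsilon$, both $D$ and $\log(1/\delta)$ are $O(r)$. The bound on $|J|$ in Proposition 8 is then $O(r^{d+1}\log^{d-1}(2r))$. Choose $C$ so that $K$ is at least this bound, at least $D$, and at least $k$.

Given $\tilde{\mathbb E}\in\mathbb L_K$, define $\tilde{\mathbb E}'$ by (3). It is linear, and $\tilde{\mathbb E}'1=1$ because $\lambda_0=1$.

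**Nonnegativity.** Let $g$ be the indicator of an $(r,d)$-cell. If the cell is empty then $\tilde{\mathbb E}'g=0$, so assume it is not.

By (2) and Proposition 6, we have $\Lambda g\ge T_{1-\eta}g-\delta\ge-\delta$ at every point. Take $J$ from Proposition 8, and write $\Lambda g=h+e$, where $h$ consists of the terms with $S\subseteq J$. Since $0\le\lambda_j\le1$, the coefficients of $e$ have total absolute value at most $\delta$. They are supported on sets of size at most $D\le K$. Hence $\|e\|_\infty\le\delta$, and $|\tilde{\mathbb E}e|\le\delta$ by (1).

It follows that $h+2\delta$ is nonnegative. It depends on at most $|J|\le K$ variables, so $\tilde{\mathbb E}h\ge-2\delta$. Thus $\tilde{\mathbb E}[\Lambda g]\ge-3\delta$.

Over $\mathbb F_2$, the function $g=\prod_i(1+Q_i)$ is nonzero and has degree at most $rd$. The minimum distance of the Reed-Muller code gives $\mathbb Eg\ge2^{-rd}$. Therefore
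$$\tilde{\mathbb E}'g\ge-3\delta+\eta\,2^{-rd}\ge0,$$
and $\tilde{\mathbb E}'\in\mathbb U_{r,d}$.

**Closeness.** Let $\theta$ take values in $[0,1]$ and depend on at most $k$ variables. On these variables, $\tilde{\mathbb E}$ is the expectation under a true distribution. Noise resamples at least one of them with probability at most $k\eta$, so

$$|\tilde{\mathbb E}[T_{1-\eta}\theta]-\tilde{\mathbb E}\theta|\le k\eta.\tag{6}$$

Characters are phases of degree $d$, and $\sum_S|\hat\theta(S)|\le2^k$. Proposition 6 therefore gives $\|\Lambda\theta-T_{1-\eta}\theta\|_\infty\le2^k\delta\le\eta$. This difference depends only on the same variables, so
$$|\tilde{\mathbb E}[\Lambda\theta]-\tilde{\mathbb E}\theta|\le(k+1)\eta.$$
Since $|\mathbb E\theta-\tilde{\mathbb E}\theta|\le1$, we conclude that $|\tilde{\mathbb E}'\theta-\tilde{\mathbb E}\theta|\le(k+2)\eta=\varepsilon$. ∎

*Proof of Theorem 11.* Shift the potentials, and $c$ with them, so that each has minimum zero. Then $0\le\mathrm{score}\le W$ and $\mathrm{SA}_K(M)\le W$, so we may assume $c\le W$. Discard the empty sets $Z_i$. Evaluating the certificate at a point of $Z_i$ shows that $a_i\le W$.

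Fix $Z=Z_i$. Take $r$ independent uniform $\mathbb F_2$-linear combinations of its defining equations, and let $Z'$ be their solution set. This is an $(r,d)$-cell. It contains $Z$, and it contains each other point with probability exactly $2^{-r}$. Hence
$$\mathbb E_{Z'}\mathbf 1_{Z'}=(1-2^{-r})\mathbf 1_Z+2^{-r}.$$
Every $\tilde{\mathbb E}'\in\mathbb U_{r,d}$ therefore satisfies $\tilde{\mathbb E}'\mathbf 1_Z\ge-1/(2^r-1)$. Applying $\tilde{\mathbb E}'$ to the certificate gives
$$\mathrm{UR}_{r,d}(M)\le c+\frac{sW}{2^r-1}\le c+\frac{\varepsilon W}2.$$
By the choice of $K$, we have $\mathrm{SA}_K(M)\le\mathrm{UR}_{r,d}(M)+\varepsilon W/2$, which completes the proof. ∎

### 9.4 Proofs for §6: Linear rerootings

For both Theorems 12 and 14, put $\eta=\varepsilon/(k+1)$ and

$$\tilde{\mathbb E}'g=(1-\eta)\,\tilde{\mathbb E}\big[(T_{1-\eta}g)^{\le K}\big]+\eta\,\mathbb Eg.\tag{7}$$

In both cases $K\ge k$, so (6) shows that $\tilde{\mathbb E}'$ is $(k,\varepsilon)$-close to $\tilde{\mathbb E}$. It remains to prove nonnegativity. Let $R\subseteq V$ contain each coordinate independently with probability $\eta$, so that $\Pr[S\cap R=\emptyset]=(1-\eta)^{|S|}$.

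*Proof of Theorem 12.* Let $g$ be the indicator of a nonempty $(r,1)$-cell. Then $\hat g$ is supported on a subspace $\mathcal C$ of dimension at most $r$. Also $\sum_S|\hat g(S)|=1$ and $\mathbb Eg\ge2^{-r}$.

Average $g$ over the coordinates in $R$. This gives the nonnegative function
$$g_R=\sum_{S\in\mathcal C_R}\hat g(S)\chi_S,\qquad\text{where }\mathcal C_R=\{S\in\mathcal C:S\cap R=\emptyset\},$$
and $T_{1-\eta}g=\mathbb E_R\,g_R$. The function $g_R$ depends only on the union $J_R$ of the sets in $\mathcal C_R$. If $|J_R|\le K$, then $\tilde{\mathbb E}[g_R^{\le K}]=\tilde{\mathbb E}g_R\ge0$. In all cases, $\tilde{\mathbb E}[g_R^{\le K}]\ge-1$ by (1).

A uniform member of the subspace $\mathcal C_R$ contains each element of $J_R$ with probability $1/2$. So if $|J_R|>K$, some $S\in\mathcal C$ with $|S|>K/2$ avoids $R$. This has probability at most
$$2^re^{-\eta K/2}\le2^re^{-3r/2}\eta\le\eta\,2^{-r}.$$
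By (7), $\tilde{\mathbb E}'g\ge-\eta2^{-r}+\eta2^{-r}=0$. ∎

*Proof of Proposition 13.* Let $v(x)=Ax+b\in\mathbb F_2^m$ record the violated equations, and put $\ell=r-1$. Choose $H\in\mathbb F_2^{\ell\times m}$ with independent rows, uniform in the left kernel of $A$. Then $Hv(x)=Hb$ for all $x$.

If $w\in\mathbb F_2^m$ has weight less than $t$, then $w+b$ is not in the column space of $A$. Hence $\Pr[Hw=Hb]=2^{-\ell}$. There are at most $(em/t)^t<2^\ell$ such vectors, so we may fix $H$ such that none of them satisfies $Hw=Hb$.

For $\sigma$ in the column space of $H$, let $\nu(\sigma)$ be the least weight of a vector $w$ with $Hw=\sigma$. Then $\nu(0)=0$ and $\nu(Hb)\ge t$. Write $H_i$ for column $i$, and put $\sigma_j(x)=\sum_{i\le j}v_i(x)H_i$. The real-valued function
$$f_j(x)=\mathbf 1[v_j(x)=1]+\nu(\sigma_{j-1}(x))-\nu(\sigma_j(x))$$
is nonnegative. It is determined by the $\ell+1=r$ affine forms $(\sigma_{j-1},v_j)$, so $\tilde{\mathbb E}f_j\ge0$ for all $\tilde{\mathbb E}\in\mathbb U_{r,1}$. The sum telescopes:
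$$\sum_{j=1}^mf_j=m-\mathrm{score}-\nu(Hb).$$
Hence $\tilde{\mathbb E}[\mathrm{score}]\le m-t$.

For the bound $m-1$, only $w=0$ needs to be excluded, so the same argument works with $\ell=1$. ∎

*Proof of Theorem 14.* For $S,T\in\mathcal A$, define
$$\Phi^R_{ST}=\mathbf 1[S\cap R=T\cap R]\cdot\mathbf 1[|S+T|\le K]\cdot\tilde{\mathbb E}\chi_{S+T}.$$
By (7), the matrix $(\tilde{\mathbb E}'[\chi_S\chi_T])_{S,T\in\mathcal A}$ equals $(1-\eta)\,\mathbb E_R\Phi^R+\eta I$.

Call $R$ *good* if all $S,T\in\mathcal A$ with $S\cap R=T\cap R$ satisfy $|S+T|\le K$. The probability that $R$ is not good is at most $s^2e^{-\eta K}$.

For good $R$, the matrix $\Phi^R$ is block diagonal, with one block for each value of $S\cap R$. Fix a member $S_0$ of a block. Every $S$ in that block has $|S+S_0|\le K$, and the entries of the block are $\tilde{\mathbb E}[\chi_{S+S_0}\chi_{T+S_0}]$. Since $\tilde{\mathbb E}\in\mathbb S_K$, the block is positive semidefinite.

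For every $R$, the entries of $\Phi^R$ lie in $[-1,1]$ by (1), so $\Phi^R\succeq-sI$. Consequently
$$\mathbb E_R\Phi^R\succeq-s^3e^{-\eta K}I\succeq-\eta I.$$
Thus $(1-\eta)\,\mathbb E_R\Phi^R+\eta I$ is positive semidefinite, as required. ∎
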